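\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}

\title{SPPG: Subgame Perfect Proximal Gradient Algorithms\\ for Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best convergence bounds that proximal gradient methods can derive from the information gathered during a run. For a convex function $f=f_1+f_2$ with $L$-smooth $f_1$, we consider bounds $f(\hat x)-f(z)\le\frac{L}{2\tau}[\|z-x_0\|^2-\sigma]$ valid for all points $z$. The RAPID bound of Zhang and Saligrama has this shape, with $\tau\approx T^2/4$ after $T$ iterations and a run-dependent $\sigma\ge0$. OptISTA has the optimal worst-case value $\tau\approx T^2/2$, with $\sigma=0$. Given any oracle history, any number of remaining calls and any $\tau$, we show that the largest $\sigma$ a deterministic method can guarantee in high dimension is the value of a semidefinite program whose size does not depend on the dimension. Our algorithm attains this value before every call, and a variant does the same for $\tau$. Their guarantees are never worse than that of OptISTA and can be strictly better. The matching lower bound also covers methods that use exact line searches and extra proximal steps.
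\end{abstract}

\section{Introduction}\label{sec:intr}
Accelerated proximal gradient (APG) methods address the problem
\begin{equation}
\min_{x\in\mathbb{R}^n}f(x)=f_1(x)+f_2(x),
\end{equation}
where $f_1$ is convex with an $L$-Lipschitz gradient and $f_2$ is closed, proper and convex. Constraints are included in $f_2$. A \emph{gradient call} at $x$ returns $f_1(x)$ and $\nabla f_1(x)$. A \emph{proximal call} at $v$ with step size $\gamma>0$ returns the minimizer $y=\prox_{\gamma f_2}(v)$ of $f_2+\frac1{2\gamma}\|\cdot-v\|^2$ and the value $f_2(y)$. An iteration consists of one call of each kind.

After $T$ iterations from $x_0$, FISTA \cite{BT} has error at most $2L\|x^*-x_0\|^2/(T+1)^2$, where $x^*$ is a minimizer. In their method RAPID, Zhang and Saligrama \cite{ZS} rescale each iterate $x_t$ by a factor $\theta_t$ found by line search. Their main theorem is
\begin{equation}\label{eq:rapid}
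f(\theta_Tx_T)-f(x^*)\le\frac{2L}{(T+1)^2}\Big[\|x^*-x_0\|^2-\sum_{t=1}^T\frac{\|x_t-\theta_tx_t\|^2}{\eta_{t-1}^2}\Big],
\end{equation}
where the $\eta_t$ are the momentum weights. Their proof uses the optimality of $x^*$ only to simplify the constant at the end. We therefore study bounds of the form
\begin{equation}\label{eq:bound}
f(\hat x)-f(z)\le\frac{L}{2\tau}\big[\|z-x_0\|^2-\sigma\big]\qquad\text{for all }z\in\operatorname{dom}f_2,
\end{equation}
where $\hat x$ is the output. Work since \cite{ZS} has improved such bounds in two ways.

\textbf{(i) The worst-case constant.}
For $f_2=0$, the optimized gradient method (OGM) \cite{DT,KF} halves the constant and is exactly optimal \cite{Dr}. For composite problems, Jang, Das Gupta and Ryu \cite{JDR} proved that OptISTA has error at most $L\|x^*-x_0\|^2/(2(\vartheta_T^2-1))$, and they gave a matching lower bound. Here the positive numbers $\vartheta_t$ satisfy
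\begin{equation}
\vartheta_0=1,\qquad \vartheta_t^2-\vartheta_t=\vartheta_{t-1}^2\quad(1\le t<T),\qquad \vartheta_T^2-\vartheta_T=2\vartheta_{T-1}^2.
\end{equation}
Since $\vartheta_{T-1}\ge(T+1)/2$, we have $2(\vartheta_T^2-1)\ge(T+1)^2$. Other optimized composite methods appear in \cite{BA,UTDT}. All of these fix their coefficients before the run.

\textbf{(ii) Use of the observed data.}
Gradient methods with memory \cite{Fl,FN} strengthen their guarantees at run time, in \cite{Fl} for composite problems, but the resulting guarantees are not known to be the best possible. Grimmer, Shu and Wang \cite{GSW} call a method \emph{subgame perfect} if, at every step, it has the best possible guarantee over the instances consistent with the answers so far. They construct such a method for $f_2=0$ and leave the composite extension open \cite[Section 1.3]{GSW}. Grimmer and Wang \cite{GW} treat a single function accessed by subgradients or by proximal steps.

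\subsection{Our Contributions}
Our first contribution is the \emph{Subgame Perfect Proximal Gradient} (SPPG) algorithm. With $T$ calls of each kind, its first version satisfies
\begin{equation}\label{eq:main}
f(\hat x)-f(z)\le\frac{L}{2(\vartheta_T^2-1)}\Big[\|z-x_0\|^2-\sum_{t=1}^{2T}\xi_t\Big]\qquad\text{for all }z\in\operatorname{dom}f_2,
\end{equation}
where the gain $\xi_t\ge0$ is known after call $t$ (Theorem \ref{thm:upper}). The leading factor is at most half of that in Eq.~\ref{eq:rapid}, and dropping the sum leaves the bound of OptISTA.

Our second and main contribution is to prove that these gains cannot be improved. After any history, including one produced by another method, no deterministic method can guarantee Eq.~\ref{eq:bound} in high dimension with a larger $\sigma$ than SPPG does (Theorem \ref{thm:lower}). This remains true if the competitor adds exact line searches, as RAPID does, and further proximal calls to each proximal step.

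Our third contribution is a second version that keeps $\sigma=0$ and attains the largest possible $\tau$ after every history (Theorem \ref{thm:tau}). It gives the composite extension of \cite{GSW} for bounds of the form Eq.~\ref{eq:bound}.

Our upper bounds hold in particular for $z=x^*$. Our optimality statements concern guarantees valid for all $z$, whereas \cite{GSW,GW} compare only with minimizers. By the lower bound of \cite{JDR}, the two criteria give the same optimal $\tau$ before the first call. We do not claim that they agree after every history.

The idea of re-optimizing a certificate after each call comes from \cite{DT2,Fl,GSW}. We also use the Gram matrix viewpoint of performance estimation \cite{DT,THG} and a resisting oracle in the manner of \cite{NY}. The new ingredient is a certificate with separate weights for $f_1$ and $f_2$. Each oracle raises one weight, and we determine exactly how far it can do so.

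Section \ref{sec:alg} defines the algorithms and Section \ref{sec:app} works through two examples. Section \ref{sec:analysis} contains the proofs, and Section \ref{sec:con} concludes.

\section{Algorithms}\label{sec:alg}
By translating the variable and dividing $f$ by $L$, we assume from now on that $x_0=0$ and $L=1$.

\begin{mydef}[History]
A gradient call at $x_i$ is recorded, as in \cite{GSW}, by the triple
\[
p_i=x_i-g_i,\qquad g_i=\nabla f_1(x_i),\qquad \phi_i=f_1(x_i)-\tfrac12\|g_i\|^2.
\]
A proximal call is recorded by $y_j=\prox_{\gamma_jf_2}(v_j)$, $s_j=(v_j-y_j)/\gamma_j\in\partial f_2(y_j)$ and $h_j=f_2(y_j)$. A \emph{history} $H$ is a finite, possibly empty, list of $|H|$ such triples from one instance $(f_1,f_2)$. Any instance giving the same answers is \emph{consistent} with $H$.
\end{mydef}

Let $\Omega(H)$ be the nonempty polyhedron of all $\omega=(X,P,G,u_1,l_1,u_2,l_2)\in(\mathbb{R}^n)^3\times\mathbb{R}^4$ such that, for all $i$ and $j$,
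\begin{equation}\label{eq:Omega}
\begin{aligned}
u_1&\le\phi_i-\ip{G}{p_i},&\qquad l_1&\ge\phi_i+\ip{g_i}{P-p_i},\\
u_2&\le h_j+\ip{G}{y_j},& l_2&\ge h_j+\ip{s_j}{X-y_j}.
\end{aligned}
\end{equation}
Fix $\tau>0$. Put $\Delta_1=u_1-l_1+\ip GP$ and $\Delta_2=u_2-l_2-\ip GX$. For weights $\alpha,\beta$ define
\begin{equation}
\ell_\omega(\alpha,\beta)=\tfrac12\|X\|^2+\tfrac\tau2\|X-P-G\|^2-\alpha\Delta_1-\beta\Delta_2,\qquad
\Phi_H(\alpha,\beta)=\inf_{\omega\in\Omega(H)}\ell_\omega(\alpha,\beta).
\end{equation}
Expanding the square gives
\begin{equation}\label{eq:centre}
\ell_\omega(\tau,\tau)=\tfrac12\|X\|^2+\tau\Big[\big(l_1+l_2+\tfrac12\|X-P\|^2\big)-\big(u_1+u_2-\tfrac12\|G\|^2\big)\Big].
\end{equation}
In the proofs, $X$ plays the role of $z$, and the two expressions in parentheses play the roles of $f(z)$ and $f(\hat x)$. The aim is thus to move the weights to $(\tau,\tau)$ without decreasing $\Phi$.

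The quadratic part of $\omega\mapsto\ell_\omega(\alpha,\beta)$ is
\begin{equation}\label{eq:Q}
\begin{aligned}
Q_{\alpha,\beta}(X,P,G)&=\tfrac12\|X\|^2+\tfrac\tau2\|X-P-G\|^2-\alpha\ip GP+\beta\ip GX\\
&=\tfrac12\|U\|^2+\tfrac\tau2\|W\|^2+\tfrac K2\|G\|^2,
\end{aligned}
\end{equation}
where
\[
U=X-(\alpha-\beta)G,\qquad W=X-P-G+\tfrac\alpha\tau G,\qquad K=2\alpha-\alpha^2/\tau-(\alpha-\beta)^2.
\]
We write $Q\succeq0$ when a quadratic form $Q$ is nonnegative. Let
\[
\E=\{(\alpha,\beta)\in[0,\tau]^2:Q_{\alpha,\beta}\succeq0\}=\{(\alpha,\beta)\in[0,\tau]^2:K\ge0\}.
\]

\begin{mydef}[Moves and Plans]
Moves join two points of $\E$. A \emph{proximal move} goes from $(\alpha,\beta)$ to $(\alpha,\beta+b)$ with $b\ge0$. A \emph{gradient move} goes from $(\alpha,\beta)$ to $(\alpha+a,\beta)$ and has a parameter $\kappa$, such that $0\le a\le\kappa\le\alpha+a$ and the form
\begin{equation}
M_{\alpha,\beta,a,\kappa}(X,P,G,g)=Q_{\alpha,\beta}(X,P,G)+\ip{g-G}{aP+\kappa g}
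\end{equation}
is nonnegative. Let $\R_0=\{(\alpha,\beta)\in\E:\beta=\tau\}$. For $k\ge1$, let $\R_k$ be the set of points with a move into $\R_{k-1}$, where the move is proximal for odd $k$ and a gradient move for even $k$. A chain of $k$ such moves ending in $\R_0$ is a \emph{plan}.
\end{mydef}

Here $k$ counts the remaining calls. The coefficients of $Q$ and $M$ are affine in $(\tau,\alpha,\beta,a,\kappa)$, so the set of plans and its projection $\R_k$ are compact and convex. Moves of length zero show that $(\tau,\tau)\in\R_k$. Define
\begin{equation}\label{eq:value}
\sigma_k(H)=2\max_{(\alpha,\beta)\in\R_k}\Phi_H(\alpha,\beta)\in[-\infty,\infty).
\end{equation}
The maximum exists because $\Phi_H$ is upper semicontinuous.

\medskip\noindent\textbf{Algorithm SPPG-I.} The input is $(\tau,H,k)$ with $\sigma_k(H)>-\infty$. The \emph{standard input} for $T\ge1$ iterations is $(\vartheta_T^2-1,\emptyset,2T)$.
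\begin{itemize}
\item[] \textbf{Step 1.} Find a maximizer $(\alpha,\beta)$ in Eq.~\ref{eq:value} and a plan starting there.
\item[] \textbf{Step 2.} Solve the convex quadratic program defining $\Phi_H(\alpha,\beta)$. Let $(\hat X,\hat P,\hat G)$ be the vector part of a solution. Let $\lambda_i$ and $\nu_j$ be the multipliers of the constraints on $u_1$ and $u_2$.
\item[] \textbf{Step 3.} If $k=0$, return $\hat x=\frac1\tau\sum_j\nu_jy_j$.
\item[] \textbf{Step 4.} Take the parameters of the first move of the plan. If $k$ is even, make a gradient call at
\begin{equation}\label{eq:gcall}
x=\hat G+\frac{a\hat P+(\kappa-a)\bar p}{\kappa},\qquad \bar p=\frac1\alpha\sum_i\lambda_ip_i.
\end{equation}
If $k$ is odd, make the proximal call
\begin{equation}\label{eq:pcall}
y=\prox_{rf_2}(\hat X-r\hat G),\qquad r=\sqrt{2\alpha-\alpha^2/\tau}.
\end{equation}
Add the answer to $H$, decrease $k$ by one, and go to Step 1.
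\end{itemize}
If the move has length zero, any call of the required kind may be made. If $\alpha=0$ in a gradient move, then $\kappa=a$, and all terms with the factor $\kappa-a$ are read as zero.

\medskip\noindent\textbf{Algorithm SPPG-II.} Before each Step 1, reset $\tau$ to
\begin{equation}\label{eq:tau}
\tau_k(H)=\sup\{\tau>0:\sigma_k(H)\ge0\text{ for this }\tau\}.
\end{equation}
If this is infinite, stop and return $\sum_j\nu_jy_j$, where now the probability vectors $\lambda,\nu$ minimize
\begin{equation}\label{eq:stop}
\sum_i\lambda_i\phi_i+\sum_j\nu_jh_j+\tfrac12\Big\|\sum_j\nu_jy_j-\sum_i\lambda_ip_i\Big\|^2.
\end{equation}

Both Eq.~\ref{eq:value} and Eq.~\ref{eq:tau} are semidefinite programs. To see this, dualize Eq.~\ref{eq:Omega}, with further multipliers $\mu_i$ and $\pi_j$ for $l_1$ and $l_2$. The scalar variables force $\sum\lambda_i=\sum\mu_i=\alpha$ and $\sum\nu_j=\sum\pi_j=\beta$. Up to a linear function of the multipliers, the Lagrangian is then
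\[
\textstyle Q_{\alpha,\beta}(X,P,G)+\ip{\sum\pi_js_j}{X}+\ip{\sum\mu_ig_i}{P}+\ip{\sum\lambda_ip_i-\sum\nu_jy_j}{G}.
\]
In an orthonormal basis of the span of the history, its infimum splits into at most $2|H|$ infima of quadratics in three real variables. A lower bound on each of these is a $4\times4$ linear matrix inequality. Together with the plan, this gives $O(|H|+k)$ variables and $O(|H|+k)$ constraints of size at most $4\times4$. We assume that the subproblems are solved exactly.

\section{Examples}\label{sec:app}
We compare SPPG with OptISTA on two problems, by exact calculation. Let $T\ge2$.

\subsection{Sparse Linear Regression}
Let $f_1$ be a least squares loss with Hessian $0\preceq C\preceq I$, and let $f_2$ be any regularizer. Run SPPG-I on the standard input, following the plan of Lemma \ref{lem:plan} for as long as it is optimal. Suppose $\xi_1=\xi_2=0$. Then by Lemma \ref{lem:step} this plan is used for the first three calls.

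The first call is at $0$. At the weights $(\alpha_1,0)$ we have $r=\alpha_1$, and Step 2 is solved by $(0,p_1,g_1)$. So the second call returns $y_1=\prox_{rf_2}(-rg_1)=-rv$, where $v=g_1+s_1$. At $(\alpha_1,\beta_1)$, Step 2 is solved by $(y_1,p_1-v,-s_1)$. Both solutions are checked by differentiation after substituting $\Delta_1=\ip{g_1-G}{p_1-P}$ and $\Delta_2=\ip{s_1+G}{y_1-X}$. The third call is therefore at $-\vartheta_1v$, and Eq.~\ref{eq:gain} gives
\[
\xi_3\ge\alpha_1\vartheta_1^2\,v^\top(C-C^2)v .
\]
Hence Eq.~\ref{eq:main} is strictly smaller than the OptISTA bound whenever $(C-C^2)y_1\ne0$.

\subsection{A History That Determines a Minimizer}
This example is adapted from \cite{GSW}. Let $f_1(x)=\frac12\|x-e\|^2$ with $\|e\|=1$, and let $f_2=0$. OptISTA then reduces to OGM \cite{JDR}, and its final error is exactly $1/(2\vartheta_T^2)$ \cite[Theorem 5.1]{KF2}. Its first two iterations produce $\phi_i=h_j=0$, $s_j=0$ and
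\[
p_1=p_2=e,\quad g_1=-e,\quad g_2=e/\vartheta_1,\quad y_1=(2-2/\vartheta_T^2)e,\quad y_2=(2\vartheta_1^2/\vartheta_T^2)e.
\]
Since $0\in[g_1,g_2]$ and $e\in[y_2,y_1]$, every $\omega\in\Omega(H)$ has $l_1,l_2\ge0$ and $u_1+u_2\le0$. By Eq.~\ref{eq:centre}, $\Phi_H(\tau,\tau)\ge0$ for every $\tau$. Given this history, SPPG-II stops and returns an exact minimizer (Theorem \ref{thm:tau}). So OptISTA is not within any constant factor of the best history-dependent guarantee.

\section{Algorithm Analysis}\label{sec:analysis}
We first recall three standard results.

\begin{lemma}[Moreau Envelope \cite{BC}]\label{lem:moreau}
A function $f_1$ is convex with $1$-Lipschitz gradient if and only if $f_1(x)=\min_p\{\phi(p)+\frac12\|x-p\|^2\}$ for a closed proper convex $\phi$. In that case the minimizer is $p=\prox_\phi(x)=x-\nabla f_1(x)$, and it is characterized by $x-p\in\partial\phi(p)$.
\end{lemma}
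Thus a gradient triple says exactly that $\phi(p_i)=\phi_i$ and $g_i\in\partial\phi(p_i)$.

\begin{lemma}[Quadratic Programs \cite{FW}]\label{lem:qp}
A convex quadratic function that is bounded below on a nonempty polyhedron attains its minimum there, and Karush--Kuhn--Tucker multipliers exist.
\end{lemma}

\begin{lemma}[Minimax \cite{Si}]\label{lem:minimax}
Let $\D$ be nonempty, compact and convex, and let $\mathcal Y$ be nonempty and convex. If $\Lambda:\D\times\mathcal Y\to\mathbb{R}$ is continuous, affine in the first argument and convex in the second, then $\max_{\D}\inf_{\mathcal Y}\Lambda=\inf_{\mathcal Y}\max_{\D}\Lambda$.
\end{lemma}

We next study the moves. Put $c=1+1/\tau$ and $\delta=c\alpha-\beta-1$. For $0\le\beta\le\tau$, expansion gives
\begin{equation}\label{eq:rho}
cK+\delta^2=1+2\beta-\beta^2/\tau\ge1+\beta.
\end{equation}

\begin{lemma}\label{lem:M}
Let $(\alpha,\beta)\in[0,\tau]^2$ and $a,\kappa\ge0$.
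\begin{itemize}
\item[(a)] $M_{\alpha,\beta,a,\kappa}\succeq0$ if and only if
$\begin{pmatrix}K&\kappa+a\delta\\ \kappa+a\delta&2\kappa-ca^2\end{pmatrix}\succeq0$.
\item[(b)] If $M_{\alpha,\beta,a,\kappa}\succeq0$ and $\kappa<a$, then $M_{\alpha,\beta,a,a}\succeq0$.
\item[(c)] Every point of $\R_0$ has a gradient move to $(\tau,\tau)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Use $U,W,G$ and $E=g-G$ as independent variables. Since $P=U-W+\delta G$,
\[
M=\tfrac12\|U+aE\|^2+\tfrac\tau2\|W-\tfrac a\tau E\|^2+\tfrac K2\|G\|^2+(\kappa+a\delta)\ip EG+(\kappa-\tfrac c2a^2)\|E\|^2.
\]
Minimizing over $U$ and $W$ gives the claim.

(b) Here $2\kappa\ge ca^2>0$. The determinant in (a), divided by $\kappa$, equals
\[
2(K-a\delta)-\kappa-a^2(cK+\delta^2)/\kappa.
\]
By Eq.~\ref{eq:rho}, this is nondecreasing in $\kappa$ on $(0,a]$. The diagonal entries are also nondecreasing in $\kappa$.

(c) Take $a=\tau-\alpha$ and $\kappa=\tau$. As $\beta=\tau$, we have $\delta=-ca$ and $K=\tau-ca^2\ge0$. The matrix in (a) is $\left(\begin{smallmatrix}K&K\\K&K+\tau\end{smallmatrix}\right)\succeq0$.
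\end{proof}

\begin{lemma}\label{lem:plan}
For $\tau=\vartheta_T^2-1$, we have $(0,0)\in\R_{2T}$ and $\sigma_{2T}(\emptyset)=0$.
\end{lemma}
\begin{proof}
Let $A_0=0$ and $A_t=2\vartheta_{t-1}^2$ for $1\le t\le T$. Then $(A_{t+1}-A_t)^2=2A_{t+1}$ for $t<T$, and $A_T=\tau+1-\vartheta_T$. Put
\[
\alpha_t=A_t/c,\qquad \beta_t=\tfrac12(A_t+A_{t+1})-1\quad(t<T),\qquad\beta_T=\tau.
\]
Both sequences start at $0$, increase, and stay in $[0,\tau]$. We show that the steps $(\alpha_t,\beta_t)\to(\alpha_{t+1},\beta_t)\to(\alpha_{t+1},\beta_{t+1})$, for $0\le t<T$, form a plan.

At both $(\alpha_t,\beta_t)$ and $(\alpha_{t+1},\beta_t)$ we have $\delta^2=A_{t+1}/2$, so Eq.~\ref{eq:rho} gives $cK\ge A_t/2\ge0$. At $(\alpha_T,\tau)$ we have $\delta=-\vartheta_T$, so $K=0$. Hence all the points lie in $\E$, and the last lies in $\R_0$. For the gradient move from $(\alpha_t,\beta_t)$, take $\kappa=\alpha_{t+1}$. There $\delta=-ca/2$ and $ca^2=2\kappa$, so the matrix in Lemma \ref{lem:M}(a) is $\operatorname{diag}(K,0)\succeq0$.

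Finally, $\Phi_\emptyset$ equals $0$ at $(0,0)$ and $-\infty$ elsewhere.
\end{proof}

The next lemma shows that each move is realized by one call.

\begin{lemma}\label{lem:step}
Consider a move from $(\alpha,\beta)$ to $(\alpha^+,\beta^+)$ with $\Phi_H(\alpha,\beta)>-\infty$. Let $H^+$ be $H$ together with the answer to the corresponding call, Eq.~\ref{eq:gcall} or Eq.~\ref{eq:pcall}, on a consistent instance. Then for all $\omega\in\Omega(H^+)$,
\begin{equation}\label{eq:step}
\ell_\omega(\alpha^+,\beta^+)\ge\Phi_H(\alpha,\beta)+\sum_j\nu_j\big(h_j+\ip G{y_j}-u_2\big),
\end{equation}
where $j$ runs over the proximal triples of $H$. In particular, $\Phi_{H^+}(\alpha^+,\beta^+)\ge\Phi_H(\alpha,\beta)$.
\end{lemma}
\begin{proof}
Step 2 is well defined by Lemma \ref{lem:qp}. Stationarity in $u_1$ and $u_2$ gives $\sum\lambda_i=\alpha$ and $\sum\nu_j=\beta$. Write $\tilde X=X-\hat X$, $\tilde P=P-\hat P$ and $\tilde G=G-\hat G$, and let $\Sigma$ denote the right side of Eq.~\ref{eq:step}. The Lagrangian is a quadratic that is stationary at the solution, so it equals $\Phi_H(\alpha,\beta)+Q_{\alpha,\beta}(\tilde X,\tilde P,\tilde G)$. Dropping the nonnegative slack terms for $l_1$ and $l_2$, we get for $\omega\in\Omega(H^+)\subseteq\Omega(H)$
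\begin{equation}\label{eq:kkt}
\ell_\omega(\alpha,\beta)\ge\Sigma+Q_{\alpha,\beta}(\tilde X,\tilde P,\tilde G)+\sum_i\lambda_i\varepsilon_i,\qquad \varepsilon_i=\phi_i-\ip G{p_i}-u_1\ge0.
\end{equation}
This settles moves of length zero.

\emph{Gradient move with $a>0$.} Let $(p,g,\phi(p))$ be the new triple, and let $B_i=\phi_i-\phi(p)-\ip g{p_i-p}$. Then $B_i\ge0$ by Lemma \ref{lem:moreau}. The two new constraints give
\[
\Delta_1\le\ip{g-G}{p-P},\qquad \varepsilon_i\ge B_i+\ip{g-G}{p_i-p}.
\]
Since $0\le\kappa-a\le\alpha$, Eq.~\ref{eq:kkt} remains true with its last sum multiplied by $(\kappa-a)/\alpha$. Subtracting $a\Delta_1$ then yields
\[
\ell_\omega(\alpha+a,\beta)\ge\Sigma+Q_{\alpha,\beta}(\tilde X,\tilde P,\tilde G)+\ip{g-G}{(\kappa-a)\bar p+aP-\kappa p}+\frac{\kappa-a}\alpha\sum_i\lambda_iB_i.
\]
By $p=x-g$ and Eq.~\ref{eq:gcall}, we have $(\kappa-a)\bar p+aP-\kappa p=a\tilde P+\kappa(g-\hat G)$. So the two middle terms add up to $M_{\alpha,\beta,a,\kappa}(\tilde X,\tilde P,\tilde G,g-\hat G)\ge0$, and
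\begin{equation}\label{eq:gain}
\ell_\omega(\alpha+a,\beta)\ge\Sigma+\frac{\kappa-a}\alpha\sum_i\lambda_iB_i\ge\Sigma.
\end{equation}

\emph{Proximal move with $b>0$.} Let $d=\alpha-\beta$, so that $K=r^2-d^2$. Both endpoints lie in $\E$, so $|d|\le r$ and $|d-b|\le r$. Hence $0<b\le r+d\le2r$, and in particular $r>0$. Let $(y,s,f_2(y))$ be the new triple and put $E=s+G$. By Eq.~\ref{eq:pcall}, $X-y=\tilde X+r(E-\tilde G)$. The new constraints give $\Delta_2\le\ip E{y-X}$. With $\tilde U=\tilde X-d\tilde G$, Eq.~\ref{eq:Q} and Eq.~\ref{eq:kkt} imply
\begin{align*}
\ell_\omega(\alpha,\beta+b)-\Sigma&\ge\tfrac12\|\tilde U\|^2+\tfrac K2\|\tilde G\|^2+b\ip E{\tilde U+rE-(r-d)\tilde G}\\
&\ge\tfrac12\Big[(r^2-d^2)\|\tilde G\|^2-2b(r-d)\ip E{\tilde G}+b(2r-b)\|E\|^2\Big].
\end{align*}
The matrix of the last bracket has nonnegative diagonal and determinant $2rb(r-d)(r+d-b)\ge0$. So the bracket is nonnegative.
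\end{proof}

\begin{thm}\label{thm:upper}
Let $\sigma_k(H)>-\infty$. Run SPPG-I from $(\tau,H,k)$ on a consistent instance, and let $H=H_0,H_1,\dots,H_k$ be the successive histories. Then
\[
\xi_t:=\sigma_{k-t}(H_t)-\sigma_{k-t+1}(H_{t-1})\ge0\qquad(1\le t\le k),
\]
and the output satisfies Eq.~\ref{eq:bound} with $\sigma=\sigma_k(H)+\sum_{t=1}^k\xi_t$. For the standard input, this is Eq.~\ref{eq:main}.
\end{thm}
\begin{proof}
The move used in call $t$ ends in $\R_{k-t}$, so Lemma \ref{lem:step} gives $\xi_t\ge0$. It remains to prove Eq.~\ref{eq:bound} with $\sigma=\sigma_0(H_k)$.

The last Step 1 selects a point $(\alpha,\tau)\in\R_0$. By Lemma \ref{lem:M}(c) it has a gradient move to $(\tau,\tau)$, and we apply Lemma \ref{lem:step} to this move. The corresponding call occurs only in the analysis, since $\hat x$ does not depend on it. For $z\in\operatorname{dom}f_2$ choose
\[
X=z,\quad P=z-\nabla f_1(z),\quad l_1=\phi(P),\quad l_2=f_2(z),\quad G=\nabla f_1(\hat x),
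\]
\[
u_1=\min_p\{\phi(p)-\ip Gp\}=f_1(\hat x)-\ip G{\hat x}+\tfrac12\|G\|^2,
\]
and any feasible $u_2$. The formula for $u_1$ holds because $G\in\partial\phi(\hat x-G)$. By convexity of $\phi$ and $f_2$, this $\omega$ lies in $\Omega(H_k^+)$. Now Eq.~\ref{eq:centre}, Eq.~\ref{eq:step} and $\sum_j\nu_jh_j\ge\tau f_2(\hat x)$ give
\[
\tfrac12\|z\|^2+\tau\big[f(z)-f_1(\hat x)+\ip G{\hat x}-u_2\big]\ge\tfrac12\sigma_0(H_k)+\tau\big[f_2(\hat x)+\ip G{\hat x}-u_2\big].
\]
This rearranges to Eq.~\ref{eq:bound}. The last claim follows from Lemma \ref{lem:plan}.
\end{proof}

For the lower bound we allow a larger class of methods. A \emph{line call} names a line in $\mathbb{R}^n$ and returns the restrictions of $f_1$ and $f_2$ to it. A \emph{$k$-stage method} passes through the stages $k,k-1,\dots,1$ and then outputs an arbitrary point. In an even stage it makes one gradient call. In an odd stage it makes any finite sequence of proximal calls and line calls. FISTA, OptISTA and RAPID with $T$ iterations are $2T$-stage methods.

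The adversary chooses its answers by the following lemma.

\begin{lemma}\label{lem:gram}
Let $\D$ be nonempty, compact and convex. Let $\ell(w)\in\mathbb{R}$ and the symmetric matrix $\mathbf M(w)$ be affine in $w\in\D$. Suppose $\ell(w)<\sigma/2$ whenever $\mathbf M(w)\succeq0$. Then there is $Z\succeq0$ with $\ell(w)+\operatorname{tr}(Z\mathbf M(w))<\sigma/2$ for all $w\in\D$.
\end{lemma}
\begin{proof}
The infimum of $\ell(w)+\operatorname{tr}(Z\mathbf M(w))$ over $Z\succeq0$ is $\ell(w)$ if $\mathbf M(w)\succeq0$, and $-\infty$ otherwise. By compactness, its maximum over $\D$ is less than $\sigma/2$. Apply Lemma \ref{lem:minimax}.
\end{proof}
If $\mathbf M$ is the coefficient matrix of the form $Q$ or $M$, then $\operatorname{tr}(Z\mathbf M)$ is the value of that form at any vectors with Gram matrix $Z$.

\begin{thm}\label{thm:lower}
Let $H$ be a history, $k\ge0$, $\tau>0$ and $\sigma>\sigma_k(H)$. Consider a deterministic $k$-stage method that is given $H$ and makes at most $N$ calls. If $n\ge2|H|+2N+4k+9$, then there is an instance consistent with $H$, and having a minimizer, on which the output $\hat x$ satisfies
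\[
f(\hat x)-f(z)>\frac1{2\tau}\big[\|z\|^2-\sigma\big]\qquad\text{for some }z\in\operatorname{dom}f_2.
\]
\end{thm}
\begin{proof}
We build the instance while answering the calls. We maintain a tuple $\omega$, two functions $\varphi,\psi$ that are maxima of finitely many affine pieces, and two sets $\mathcal A,\mathcal B$ of \emph{frozen} points. An empty maximum is $-\infty$. These objects always satisfy
\begin{equation}\label{eq:state}
\begin{aligned}
\varphi(P)&\le l_1,&\qquad u_1+\ip Gp&\le\varphi(p)\quad(p\in\mathcal A),\\
\psi(X)&\le l_2,& u_2-\ip Gy&\le\psi(y)\quad(y\in\mathcal B).
\end{aligned}
\end{equation}
In the end $f_1$ will be the Moreau envelope of $\varphi$, and $f_2$ will be obtained from $\psi$. We only ever increase $\varphi$ and $\psi$, and we never change $\varphi$ on $\mathcal A$ or $\psi$ on $\mathcal B$. A subgradient at a frozen point therefore remains a subgradient, so earlier answers remain correct.

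Let $S$ be the span of all slopes, frozen points, queries and vectors $X,P,G$ used so far. Call a vector \emph{fresh} if it is orthogonal to $S$. Adding fresh vectors $X',P',G'$ to $X,P,G$ preserves Eq.~\ref{eq:state} and adds $Q_{\alpha,\beta}(X',P',G')$ to $\ell_\omega(\alpha,\beta)$.

We treat the output as the query of a gradient call in an extra stage $0$, and put $\R_{-1}=\{(\tau,\tau)\}$. On entering stage $m$ we require
\begin{equation}\label{eq:inv}
\ell_\omega<\sigma/2\quad\text{on }\R_m.
\end{equation}

\emph{Initialization.} Take $\varphi=\max_i\{\phi_i+\ip{g_i}{\cdot-p_i}\}$, $\psi=\max_j\{h_j+\ip{s_j}{\cdot-y_j}\}$, $\mathcal A=\{p_i\}$ and $\mathcal B=\{y_j\}$. Because $H$ comes from an instance, these functions have the recorded values and subgradients. The function $\ell_\omega(\alpha,\beta)$ is affine in the weights, and it is convex in $\omega$ for weights in $\R_k\subseteq\E$. So Lemma \ref{lem:minimax} and $\sigma>\sigma_k(H)$ give $\omega\in\Omega(H)$ satisfying Eq.~\ref{eq:inv} for $m=k$. At this point Eq.~\ref{eq:state} is just Eq.~\ref{eq:Omega}.

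\emph{Odd stage $m$.} Let
\[
\D=\{(\alpha,\beta):0\le\beta\le\beta^+\text{ for some }(\alpha,\beta^+)\in\R_{m-1}\}.
\]
The points of $\D$ with $Q_{\alpha,\beta}\succeq0$ form $\R_m$. By Lemma \ref{lem:gram}, we can add fresh vectors to $X,P,G$ so that $\ell_\omega<\sigma/2$ on all of $\D$.

Next add the piece $u_2-\ip G\cdot$ to $\psi$, and replace $l_2$ by $\max\{l_2,u_2-\ip GX\}$. This leaves $\psi$ unchanged on $\mathcal B$, preserves Eq.~\ref{eq:state}, and replaces $\Delta_2$ by $\min\{\Delta_2,0\}$. The new $\ell_\omega(\alpha,\beta)$ equals the old value at either $(\alpha,\beta)$ or $(\alpha,0)$. For $(\alpha,\beta)\in\R_{m-1}$ both points lie in $\D$, so Eq.~\ref{eq:inv} holds for $m-1$.

Now $u_2-\ip Gy\le\psi(y)$ for every $y$, so any point may be added to $\mathcal B$. We answer each proximal call of the stage using $\psi$ and freeze the returned point. Line calls are treated below. Neither kind of call changes $\omega$.

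\emph{Even stage $m\ge0$.} Let
\[
\D=\{(\alpha,\beta,a,\kappa):\alpha,a\ge0,\ (\alpha+a,\beta)\in\R_{m-1},\ 0\le\kappa\le\alpha+a\}.
\]
Suppose a point of $\D$ has $M_{\alpha,\beta,a,\kappa}\succeq0$. Then $(\alpha,\beta)\in\E$ by Lemma \ref{lem:M}(a). Moreover $(\alpha,\beta)\in\R_m$: for $m=0$ because $\beta=\tau$, and for $m\ge2$ because Lemma \ref{lem:M}(b) lets us assume $\kappa\ge a$. So Lemma \ref{lem:gram} gives $Z\succeq0$ such that any vectors $X',P',G',g'$ with Gram matrix $Z$ satisfy
\begin{equation}\label{eq:sep}
\ell_\omega(\alpha,\beta)+M_{\alpha,\beta,a,\kappa}(X',P',G',g')<\sigma/2\quad\text{on }\D.
\end{equation}
We fix $Z$ as soon as the current $\omega$ is determined. We choose the four vectors, all fresh, only after the query of this stage has been included in $S$. Put $\eta=\ip{g'-G'}{g'}$ and
\[
\varphi^+=\max\{\varphi,\ u_1+\ip{G+g'}{\cdot}\},\qquad u_1^+=u_1-\max\{\eta,0\},
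\]
\[
l_1^+=\max\{l_1,\ u_1+\ip GP+\ip{g'}{P'}\},\qquad \omega^+=(X+X',P+P',G+G',u_1^+,l_1^+,u_2,l_2).
\]
Since $\mathcal A\subseteq S$, Eq.~\ref{eq:state} shows that $\varphi^+=\varphi$ on $\mathcal A$. We answer the call using the Moreau envelope of $\varphi^+$, and we freeze $\prox_{\varphi^+}(x)$ for \emph{every} $x\in S$.

We check Eq.~\ref{eq:state} at such a point $p=\prox_{\varphi^+}(x)$. The vector $x-p$ is a convex combination of the slopes of $\varphi^+$. So the component of $p$ orthogonal to $S$ is $-\zeta g'$ for some $\zeta\in[0,1]$, and
\[
\varphi^+(p)-\ip{G+G'}p\ge u_1+\ip{g'-G'}p=u_1-\zeta\eta\ge u_1^+.
\]
The other parts of Eq.~\ref{eq:state} follow from freshness, from $u_1^+\le u_1$ and from the definition of $l_1^+$.

To check Eq.~\ref{eq:inv}, note that
\[
\Delta_1^+=\min\{\Delta_1,-\ip{g'}{P'}\}+\ip{G'}{P'}-\max\{\eta,0\},\qquad\Delta_2^+=\Delta_2-\ip{G'}{X'}.
\]
Let $(\alpha^+,\beta)\in\R_{m-1}$. Take $(\alpha,a)=(\alpha^+,0)$ if the minimum equals $\Delta_1$, and $(\alpha,a)=(0,\alpha^+)$ otherwise. Take $\kappa=\alpha^+$ if $\eta>0$, and $\kappa=0$ otherwise. Then $(\alpha,\beta,a,\kappa)\in\D$ and
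\[
-\alpha^+\Delta_1^+=-\alpha\Delta_1-\alpha\ip{G'}{P'}+\ip{g'-G'}{aP'+\kappa g'}.
\]
Hence $\ell_{\omega^+}(\alpha^+,\beta)$ equals the left side of Eq.~\ref{eq:sep}. So Eq.~\ref{eq:inv} holds for $m-1$, and we continue with $\omega^+$ and $\varphi^+$.

\emph{Line calls.} Consider a line call in an odd stage. For $f_2$ we report $\psi$ on the line and add the line to $\mathcal B$. For $f_1$ we report the Moreau envelope of the function $\varphi^+$ of the following even stage. This is possible although the direction of $g'$ has not been chosen. Indeed, by Lemma \ref{lem:minimax}, the envelope of $\max_i\{b_i+\ip{w_i}\cdot\}$ at $x$ is the maximum over probability vectors $\lambda$ of
\[
\textstyle\sum_i\lambda_i(b_i+\ip{w_i}x)-\frac12\|\sum_i\lambda_iw_i\|^2.
\]
The vector $g'$ will be orthogonal to the line, to $G$ and to the slopes of $\varphi$. So on the line this expression depends on $g'$ only through $\|g'\|$, which is given by $Z$. The line lies in $S$, so the following even stage freezes the points that determine the reported values.

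\emph{The final instance.} After stage $0$ we have $\ell_\omega(\tau,\tau)<\sigma/2$. Let $S_0$ be the subspace $S$ at the moment when the fresh vectors of stage $0$ were chosen. It contains $\hat x$ and $\mathcal B$. Let $f_1$ be the Moreau envelope of the final $\varphi$. Take one more fresh unit vector $e$, and let $z=X+\epsilon e$ with $\epsilon>0$. Choose $\mu$ so large that $u_2-\ip GX-\mu\epsilon\le l_2$. Define
\[
f_2=\max\{\psi,\ u_2-\ip{G+\mu e}\cdot\}\quad\text{on the polyhedron }S_0+[0,1]z,
\]
and $f_2=+\infty$ elsewhere. Then $f_2\ge\psi$, with equality on $\mathcal B$. So $(f_1,f_2)$ is consistent with $H$ and with all our answers.

For $x\in S_0$ the point $p=\prox_\varphi(x)$ is frozen, and therefore
\[
f_1(x)\ge u_1+\ip Gp+\tfrac12\|x-p\|^2\ge u_1+\ip Gx-\tfrac12\|G\|^2.
\]
Thus $f\ge u_1+u_2-\frac12\|G\|^2$ on $S_0$, and in particular at $\hat x$. On the other hand, Eq.~\ref{eq:state} and the choice of $\mu$ give $f(z)\le l_1+l_2+\frac12\|z-P\|^2$. By Eq.~\ref{eq:centre},
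\[
\tfrac12\|z\|^2+\tau\big(f(z)-f(\hat x)\big)\le\ell_\omega(\tau,\tau)+\tfrac{1+\tau}2\epsilon^2<\sigma/2
\]
for small $\epsilon$. This is the required inequality.

The function $f$ is Lipschitz on its domain and bounded below on $S_0$, so it is bounded below. Minimizing it amounts to a convex quadratic program in $(x,p)$ and two epigraph variables, so it has a minimizer by Lemma \ref{lem:qp}.

Finally, we count dimensions. Initially $\dim S\le2|H|+3$. The query of each call adds at most $2$ dimensions, and each of the $k+1$ stages uses at most $4$ fresh vectors. The points $\hat x$ and $e$ add $2$ more. All answers lie in the resulting span, so $n\ge2|H|+2N+4k+9$ suffices.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} show that, in high dimension, Eq.~\ref{eq:bound} can be guaranteed from $H$ in $k$ stages \emph{if and only if} $\sigma\le\sigma_k(H)$. In particular, each partial sum $\xi_1+\dots+\xi_t$ in Eq.~\ref{eq:main} is the largest $\sigma$ that can be guaranteed after the first $t$ calls.

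\begin{thm}\label{thm:tau}
Suppose the set in Eq.~\ref{eq:tau} is nonempty. Run SPPG-II from $(H,k)$ on a consistent instance, with successive histories $H=H_0,H_1,\dots$.
\begin{itemize}
\item[(a)] The values $\tau_{k-t}(H_t)$ are nondecreasing in $t$, and $\tau_{2T}(\emptyset)\ge\vartheta_T^2-1$.
\item[(b)] If one of these values is infinite, the output minimizes $f$. Otherwise it satisfies Eq.~\ref{eq:bound} with $\sigma=0$ and $\tau=\tau_0(H_k)\ge\tau_k(H)$.
\item[(c)] Under the dimension assumption of Theorem \ref{thm:lower}, no deterministic $k$-stage method with at most $N$ calls guarantees Eq.~\ref{eq:bound} from $H$ with $\sigma=0$ and $\tau>\tau_k(H)$.
\end{itemize}
\end{thm}
\begin{proof}
Take values of $\tau$ from the set in Eq.~\ref{eq:tau} that tend to $\tau_k(H)$. For each of them, take a plan whose starting point satisfies $\ell_\omega(\alpha,\beta)\ge0$ for all $\omega\in\Omega(H)$.

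Suppose $\tau_k(H)<\infty$. The plans are bounded, so a subsequence converges to a plan for $\tau=\tau_k(H)$, and each inequality $\ell_\omega\ge0$ passes to the limit. Thus the supremum is attained. By Lemma \ref{lem:step}, the same $\tau$ belongs to the set in Eq.~\ref{eq:tau} after the next call. Together with Lemma \ref{lem:plan}, this proves (a). Theorem \ref{thm:upper}, applied to $H_k$ with no calls remaining, proves the finite case of (b).

Suppose $\tau_k(H)=\infty$. On $\E$ we have $(\alpha-\beta)^2\le2\alpha-\alpha^2/\tau\le\tau$. By Lemma \ref{lem:M}(a), each gradient move has $a^2\le2\kappa\le2\tau$. So every point of $\R_k$ is within $O((k+1)\sqrt\tau)$ of $(\tau,\tau)$. Dividing $\ell_\omega(\alpha,\beta)\ge0$ by $\tau$ and letting $\tau\to\infty$ gives
\[
u_1+u_2-\tfrac12\|G\|^2\le l_1+l_2+\tfrac12\|X-P\|^2\qquad\text{on }\Omega(H).
\]
In particular, $H$ contains calls of both kinds. Choose $X,P,l_1,l_2$ as in the proof of Theorem \ref{thm:upper}, so that the right side is $f(z)$. By Lemma \ref{lem:minimax}, the supremum of the left side over feasible $(G,u_1,u_2)$ is the minimum of Eq.~\ref{eq:stop}. By convexity and Lemma \ref{lem:moreau}, that minimum is at least $f(\sum_j\nu_jy_j)$. Since $z$ was arbitrary, the returned point is a minimizer. The same argument applies at every later history, which completes (b).

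For (c), $\tau>\tau_k(H)$ implies $\sigma_k(H)<0$, so Theorem \ref{thm:lower} applies with $\sigma=0$.
\end{proof}

\section{Conclusion}\label{sec:con}
The RAPID bound subtracts a run-dependent gain from the bound of FISTA. We have characterized all bounds of this shape that can be guaranteed against every comparison point, after any history of gradient and proximal calls. SPPG starts from the optimal worst-case constant and attains the best such bound after every call. Future line searches or extra proximal steps cannot improve this guarantee.

The algorithms need $L$ and the horizon, store the whole history, and solve a semidefinite program before each call. Our results therefore concern the number of oracle calls and not the running time. The exact history-dependent value for guarantees required only at minimizers remains open.

\end{document}
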